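# Diversity First: The Exact Relevance–Diversity Frontier for Online Matching Markets with Downward-Closed Slates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online matching market gives each arriving user a slate of capacity-limited items. It is judged on relevance, a sum over the items of a slate, and on diversity, a sum over their pairs. For known i.i.d. arrivals, Xu and Xu (JAIR 2025) treat the two objectives as arbitrary set functions and obtain a linear trade-off that shrinks like $1/\Delta$ with the slate size $\Delta$. We ask what the trade-off is for relevance and diversity themselves.

Assume that subsets of feasible slates are feasible and that every item has capacity at least $c$. Let $f_c(s)=\Pr[\mathrm{Poi}(cs)<c]$. For long horizons, in the worst case over slate families and slate sizes, the Pareto frontier of competitive ratios is exactly
$$(\rho_W,\rho_D)=\Big(\int_\theta^1 f_c,\ \int_0^\theta f_c^2\Big),\qquad 0\le\theta\le 1 .$$
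For $c=1$ this is the parabola $2\rho_D+(\rho_W+1/e)^2=1$. It is attained by pursuing diversity until time $\theta$ and relevance afterwards. The matching impossibility result holds against the clairvoyant optimum, with Jaccard distances. The characterization extends to any fixed number of objectives of bounded degree. When slates are limited only by compatibility and size, and distances are of negative type, the guarantee is attained within any fixed $\varepsilon$ in polynomial time.

## 1 Introduction

Recommendation and crowdsourcing platforms answer each arrival with a set of offers, such as a row of movies or a list of tasks. The answer is immediate and final, and it uses up inventory that later arrivals may need. A good set suits the user and is also varied. The standard way to measure these two qualities is to add up user–item similarities for the first and item–item distances for the second [2, 3].

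Xu and Xu [16] model this as bi-objective online matching with known i.i.d. arrivals. For two arbitrary objectives and sets of size at most $\Delta$, their time-adaptive attenuation algorithm achieves the ratios $\frac{1-e^{-\Delta}}{\Delta}(\alpha,\beta)$ whenever $\alpha+\beta\le1$. A projective-plane instance shows that this is nearly best possible against their linear programming (LP) benchmark.

In that instance a set is useless once one of its items is gone, and the two objectives are interchangeable. Neither feature holds for the objectives in their experiments. If half of the items of a slate disappear at random, half of its relevance survives, but only a quarter of its diversity. Depletion thus harms both objectives gradually, and at different speeds. This suggests the question we study:

*Which pairs of competitive ratios are achievable for relevance and diversity themselves, and when during the horizon should each be pursued?*

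### 1.1 Main Model

We use the model of [16]. There is a finite set $I$ of offline agents, called *items*, and a finite set $J$ of online types. Item $i$ can be assigned at most $c_i\ge c$ times, where $c$ is a positive integer. Type $j$ has a family $\mathcal S_j\subseteq 2^I$ of feasible *slates*, and $\Delta$ is the largest size of a slate. We add one assumption.

**Closure.** Every $\mathcal S_j$ is nonempty and closed under taking subsets.

An important special case is the *size-constrained* market, where $\mathcal S_j$ consists of all sets of at most $\Delta_j$ items from a neighborhood $N_j\subseteq I$. Closure also allows rules such as "the whole slate must come from one of several menus."

**Arrivals of Online Agents.** There are $T$ rounds. In each round, independently, type $j$ arrives with probability $r_j/T$, where $r_j>0$ and $\sum_j r_j=T$. A policy knows the market. It must give each arrival a feasible slate of unexhausted items before seeing the next arrival.

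**Objectives.** Given distances $\delta(\cdot,\cdot)\in[0,1]$, the relevance and the diversity of a slate are
$$\mathbf w_j(S)=\sum_{i\in S}\big(1-\delta(i,j)\big),\qquad \mathbf d(S)=\sum_{\{i,i'\}\subseteq S}\delta(i,i').$$

More generally, let $v$ be a nonnegative objective with $v_j(\emptyset)=0$. We say that $v$ has *degree* $k$ if, for every $j$ and $S\in\mathcal S_j$, there are numbers $a_Q\ge0$, indexed by the sets $Q\subseteq S$ with $1\le|Q|\le k$, such that
$$v_j(S)=\sum_Q a_Q,\qquad v_j(S')\ge\sum_{Q\subseteq S'}a_Q\quad\text{for all }S'\subseteq S. \tag{1}$$
This is the property that underlies the MPH-$k$ valuations of [10]. Relevance has degree 1 and diversity has degree 2.

**Simultaneous Ratios.** For objectives $v^1,\dots,v^m$, let $\mathrm{ALG}_\ell$ be the expected total of $v^\ell$ under a policy. Let $\mathrm{OPT}_\ell$ be the expected total of a clairvoyant who sees all arrivals and maximizes $v^\ell$ alone.

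A vector $\rho\in[0,1]^m$ is *achievable* for a class of markets if the following holds for every $\varepsilon>0$ and all sufficiently large $T$: each market in the class with horizon $T$ has a policy with $\mathrm{ALG}_\ell\ge(\rho_\ell-\varepsilon)\mathrm{OPT}_\ell$ for all $\ell$.

### 1.2 Main Contributions

All results assume closure. Write $f_c(s)=\Pr[\mathrm{Poi}(cs)<c]$, and let $\mathrm{LP}_\ell\ge\mathrm{OPT}_\ell$ be the benchmark of [16], recalled in Section 3. A *schedule* is a sequence $0=\theta_0\le\theta_1\le\dots\le\theta_m=1$. We list the objectives so that their degrees satisfy $k_1\ge\dots\ge k_m$. In particular, diversity comes before relevance.

**Theorem 1.** *[Section 3.1] For every market with capacities at least $c$ and every schedule $\theta$, the policy* SWITCH$(\theta)$ *satisfies*
$$\mathrm{ALG}_\ell\ \ge\ \Big(\int_{\theta_{\ell-1}}^{\theta_\ell}f_c(s)^{k_\ell}\,ds-\frac1{2\sqrt T}\Big)\mathrm{LP}_\ell\qquad\text{for all }\ell .$$

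**Theorem 2.** *[Section 4] Fix $c$, degrees $k_1\ge\dots\ge k_m$, and $\varepsilon\in(0,1)$. There are integers $T_0$ and $\Delta$, polynomially bounded in $c,k_1,m$ and $1/\varepsilon$, with the following property. For every $T\ge T_0$ there is a market with objectives of these degrees, all capacities equal to $c$, and slates of size at most $\Delta$, on which every online policy satisfies*
$$\sum_\ell\mu_\ell\,\frac{\mathrm{ALG}_\ell}{\mathrm{OPT}_\ell}\ \le\ \int_0^1\max_\ell\,\mu_\ell f_c(s)^{k_\ell}\,ds+\varepsilon \tag{2}$$
*for all $\mu\ge0$ with $\sum_\ell\mu_\ell=1$. For $m=2$ and $(k_1,k_2)=(2,1)$, the objectives can be taken to be $\mathbf d$ and $\mathbf w$, with $\delta$ the Jaccard distance between single-keyword sets.*

**Corollary 3.** *[Section 4.1] Consider all markets with capacities at least $c$, with no bound on $\Delta$, and with objectives of degrees $k_1\ge\dots\ge k_m$. A vector $\rho$ is achievable if and only if some schedule satisfies $\rho_\ell\le\int_{\theta_{\ell-1}}^{\theta_\ell}f_c^{k_\ell}$ for all $\ell$.*

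*For relevance $\mathbf w$ and diversity $\mathbf d$, the pair $(\rho_W,\rho_D)$ is achievable if and only if, for some $\theta\in[0,1]$,*
$$\rho_W\le\int_\theta^1f_c\qquad\text{and}\qquad\rho_D\le\int_0^\theta f_c^2 .$$
*Both statements also hold with* LP *in place of* OPT.

**Theorem 4.** *[Section 5] Consider relevance and diversity in size-constrained markets whose item distances are of negative type, such as Jaccard or Euclidean distances. For every fixed $\varepsilon>0$, the ratios of Theorem 1 can be attained up to an additive $\varepsilon$ in polynomial time, with no bound on $\Delta$.*

**The Shape of the Frontier.** For $c=1$ we have $f_1(s)=e^{-s}$, and the achievable pairs are those with
$$2\rho_D+(\rho_W+1/e)^2\le1 .$$
The boundary runs from $(1-1/e,\,0)$ to $(0,\,(1-e^{-2})/2)$. For every $\Delta\ge2$, the region contains the triangle guaranteed in [16]. Its balanced point gives each objective $\sqrt{2+2/e}-1-1/e\approx0.286$. The balanced guarantee of [16] is about $0.216$ for $\Delta=2$ and $0.123$ for $\Delta=4$, and it tends to zero as $\Delta$ grows.

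Xu and Xu close by asking whether some relation between the objectives allows the two ratios to sum to more than one. Deriving both from one distance does not suffice, since Corollary 3 gives $\rho_W+\rho_D\le\int_0^1 f_c<1$.

The picture changes if each ratio is divided by its best single-objective value. For objectives of equal degree, the normalized sum is at most one. For relevance and diversity with $c=1$, it reaches $\frac12+\frac{3e+1}{4(e+1)}\approx1.116$, at $e^{-\theta}=(1+1/e)/2$.

**Scope.** The markets in Theorem 2 use menus. For size-constrained markets, Theorems 1 and 4 apply in full, and Proposition 10 shows that the diversity end of the curve is tight against the LP. We do not determine the whole frontier for that subclass, or for a fixed small $\Delta$.

### 1.3 Related Work

For arbitrary values on sets of size at most $\Delta$, the single-objective ratio $(1-e^{-\Delta})/\Delta$ was also obtained by Marinkovic, Soto and Verdugo [15]. Ma, MacRury and Zhang [14] improve it for Poisson arrivals, with a guarantee that is still of order $1/\Delta$. Dickerson et al. [4] merge relevance and diversity into one submodular function. Esfandiari, Korula and Mirrokni [9] treat two submodular objectives under adversarial arrivals. Pairwise diversity is supermodular, so it lies outside both models.

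Measuring complementarity by degree comes from combinatorial auctions [1, 10], as does the idea of sampling a bundle from the LP and keeping its unsold part. For one objective and unit supplies, the known prophet inequalities include $1/(4k-2)$ for degree $k$ in any arrival order [6], and $1-1/e$ for degree 1 in random order [7]. The single-objective case of Theorem 1 is a direct combination of these ideas with suggested matching [11]. Time thresholds also appear in Yan's multistage algorithm [17].

The closest impossibility result is due to Esfandiari and Hajiaghayi [8]. Their common-partition construction shows that $1-1/e$ is optimal for i.i.d. XOS buyers. This is the case $m=k_1=c=1$ of the bound (2). Our instance uses the same device, a separate partition of the items for each possible group of arrivals, which is related to the partition systems in [5].

To this device we add a majorization argument that handles all degrees, capacities and weights at once, and a realization by Jaccard relevance and diversity. We know of no earlier exact frontier for objectives of different degrees. Section 5 builds on the convex relaxation of Cevallos, Eisenbrand and Zenklusen [3].

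**Table 1. Glossary of Notation**

| Symbol | Meaning |
|---|---|
| $I$, $J$ | Items and online types |
| $c_i$, $c$ | Capacity of item $i$, and a lower bound on all capacities |
| $\mathcal S_j$, $\Delta$ | Feasible slates of type $j$, and the largest slate size |
| $T$, $r_j$ | Number of rounds, and the arrival rate of type $j$ |
| $v^\ell$, $k_\ell$ | The $\ell$-th objective and its degree |
| $f_c$, $F_c$ | $f_c(s)=\Pr[\mathrm{Poi}(cs)<c]$ and $F_c(x)=\int_0^x f_c$ |

## 2 Preliminaries and Main Techniques

**Poisson Estimates.** The function $f_c$ is positive and decreasing, with $f_c(0)=1$. Hence $F_c$ is increasing, concave and 1-Lipschitz on $[0,\infty)$. Differentiating in $x$ verifies that
$$\mathbb E\min\{c,\mathrm{Poi}(cx)\}=c\,F_c(x). \tag{3}$$
If $X$ is Poisson or binomial with mean $\lambda$, its variance is at most $\lambda$, so
$$\mathbb E(X-\lambda)^+=\mathbb E(\lambda-X)^+=\tfrac12\mathbb E|X-\lambda|\le\tfrac12\sqrt\lambda. \tag{4}$$
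We also need a classical monotonicity property, whose proof we include.

**Lemma 5.** *$f_{c+1}(s)\ge f_c(s)$ for all $s\in[0,1]$.*

*Proof.* We have $-f_c'(s)=c^{c+1}s^{c-1}e^{-cs}/c!$. So $f'_{c+1}/f'_c$ is a positive constant times $se^{-s}$, which increases on $(0,1]$. The derivative of $h=f_{c+1}-f_c$ therefore changes sign at most once on $(0,1]$, from positive to negative. Thus $h$ attains its minimum over $[0,1]$ at an endpoint. Now $h(0)=0$, and
$$h(1)=\frac{e^{-c}c^c}{c!}-\int_c^{c+1}\frac{e^{-x}x^c}{c!}\,dx\ge0,$$
because $e^{-x}x^c$ is largest at $x=c$. ∎

**Scheduling the Objectives.** Rescale time to $[0,1]$. If slates are drawn from feasible LP solutions, each item is still available at time $s$ with probability at least $f_c(s)$. This holds whichever solutions were used earlier. A slate drawn at time $s$ then retains a fraction $f_c(s)^k$ of an objective of degree $k$. Early moments are therefore relatively more valuable to objectives of higher degree.

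**Example 1 (Three Schedules).** Let $c=1$ and $T\to\infty$, and require a relevance ratio of $0.3$. The calculation of Section 3.1 gives the following diversity guarantees.

| Schedule | Diversity guarantee |
|---|---|
| Relevance first | $(0.7^2-e^{-2})/2\approx0.177$ |
| Mixing with fixed probabilities | $\big(1-\frac{0.3}{1-1/e}\big)(1-e^{-2})/2\approx0.227$ |
| Diversity first | $\big(1-(0.3+1/e)^2\big)/2\approx0.277$ |

By Corollary 3, the last value cannot be improved. ∎

**Majorization.** In our hard market, the clairvoyant can choose menus that fit together perfectly. The menus chosen by an online policy behave like independent random sets. Any $x$-fraction of its rounds can then consume only about an $F_c(x)$-fraction of the inventory. So its slate sizes are, up to a small error, weakly majorized by $f_c$. This bounds every increasing convex function of the sizes, and hence every weighted sum of the objectives.

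## 3 Main Algorithm

Let $\mathrm{LP}_\ell$ be the optimal value of
$$\max\ \sum_j\sum_{S\in\mathcal S_j}v^\ell_j(S)\,x_{j,S}$$
subject to $x\ge0$ and
$$\sum_{S\in\mathcal S_j}x_{j,S}\le r_j\quad(j\in J),\qquad\sum_j\sum_{S\in\mathcal S_j:\,i\in S}x_{j,S}\le c_i\quad(i\in I). \tag{5}$$
The expected numbers of times that the clairvoyant gives $S$ to type $j$ form a feasible solution. Hence $\mathrm{LP}_\ell\ge\mathrm{OPT}_\ell$ [16, Lemma 1].

### 3.1 An Algorithm That Switches Objectives

Call the interval $(\theta_{\ell-1},\theta_\ell]$ *phase* $\ell$. The algorithm keeps a random clock, which makes the arrivals behave like a Poisson process.

> **Algorithm 1: SWITCH$(\theta)$**
>
> **Offline Phase.** Compute an optimal solution $x^\ell$ of the LP for each objective $\ell$. Set $s_0=0$.
>
> **Online Phase.** In round $t$, when type $j$ arrives:
>
> 1. Set $s_t=s_{t-1}+Z_t/T$, where $Z_t$ is a fresh exponential variable of mean 1.
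> 2. If $s_t>1$, assign the empty slate. Otherwise let $\ell$ be the phase that contains $s_t$, and continue.
> 3. Draw $S\in\mathcal S_j$ with probability $x^\ell_{j,S}/r_j$. With the remaining probability, draw nothing and assign the empty slate.
> 4. Assign the items of $S$ that are not exhausted.

Step 3 is well defined by (5), and Step 4 is feasible by closure.

For the analysis, continue the arrivals and the algorithm beyond round $T$ until the clock exceeds 1. Call this the *extended run*. Its clock values form a Poisson process of rate $T$. By Poisson marking, the draws of the different pairs $(j,S)$ form independent Poisson processes, with intensity $x^\ell_{j,S}$ during phase $\ell$. Let $U(s)$ be the set of items that are not exhausted just before time $s$.

**Lemma 6.** *In the extended run, $\Pr[Q\subseteq U(s)]\ge f_c(s)^{|Q|}$ for all $Q\subseteq I$ and $s\in[0,1]$.*

*Proof.* Item $i$ is assigned the first $c_i$ times that it occurs in a drawn slate. So $i\in U(s)$ exactly when fewer than $c_i$ draws before time $s$ contain $i$. By (5), the number of these draws is Poisson with mean at most $c_is$. Lemma 5 gives
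$$\Pr[i\in U(s)]\ge f_{c_i}(s)\ge f_c(s).$$
The events $\{i\in U(s)\}$ are decreasing in the independent counts of draws of the pairs $(j,S)$. Harris's inequality [12] states that decreasing events of independent variables are nonnegatively correlated. Applying it repeatedly proves the claim. ∎

*Proof of Theorem 1.* Fix $\ell$, and let $V=\sum_{j,S}v^\ell_j(S)x^\ell_{j,S}$. For each $(j,S)$, fix coefficients $a^{j,S}_Q$ satisfying (1) for $v^\ell$.

Give a draw of $(j,S)$ at time $s$ in phase $\ell$ the *credit* $\sum_{Q\subseteq S\cap U(s)}a_Q^{j,S}$. By (1), the credit is at most the utility of the assigned slate, and it is also at most $v^\ell_j(S)$.

The set $U(s)$ depends only on draws before time $s$. By the Mecke formula for Poisson processes [13] and Lemma 6, the expected total credit in the extended run is
$$\int_{\theta_{\ell-1}}^{\theta_\ell}\sum_{j,S}x^\ell_{j,S}\sum_Qa_Q^{j,S}\Pr[Q\subseteq U(s)]\,ds\ \ge\ V\int_{\theta_{\ell-1}}^{\theta_\ell}f_c(s)^{k_\ell}\,ds .$$

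The real run consists of the first $T$ rounds. Conditional on the entire clock, any round has expected credit at most
$$\sum_{j,S}\frac{r_j}{T}\cdot\frac{x^\ell_{j,S}}{r_j}\,v^\ell_j(S)=\frac VT .$$
The number of rounds $t>T$ with $s_t\le1$ is distributed as $(\mathrm{Poi}(T)-T)^+$. By (4), these rounds carry expected credit at most $V/(2\sqrt T)$. Subtracting this amount and using $V=\mathrm{LP}_\ell$ proves the theorem. ∎

The proof applies to any feasible solutions $x^\ell$, with their values in place of $\mathrm{LP}_\ell$. The algorithm only needs to sample from them.

## 4 Proof of Theorem 2

**Example 2 (Teams and Menus).** Fix an integer $q\ge2$, and put $N=cq^2$ and $M=qN^2$.

*Types.* There are $q$ genres, each with $M$ *active* types. Each active type has rate $N/(qM)$, so $N$ active arrivals are expected. For a horizon $T>N$, add a dummy type of rate $T-N$ whose only slate is empty.

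*Teams.* A *narrow team* is a set of $q$ active types of one genre. A *wide team* is a set of $q^2$ active types together with a color in $\{1,\dots,m\}$. Number the members of each team $\tau$ by the residues modulo its size $|\tau|$.

Let $K$ be the number of pairs $(\tau,j)$ with $j\in\tau$. Set
$$n=\lceil q^2N\ln(K+1)\rceil,\qquad\Delta=qn .$$
Since $K\le(m+1)q^2(qM)^{q^2}$, the number $\Delta$ is polynomially bounded in $c$, $q$ and $m$.

*Items.* The items are the triples $(\gamma,u,z)\in[q]\times[n]\times\mathbb Z_{q^2}$, where $\gamma$ is the genre. Each has capacity $c$. The total capacity is $cq^3n=N\Delta$.

*Menus.* For each team $\tau$ and each $u\in[n]$, fix a shift $\xi_{\tau,u}\in\mathbb Z_{|\tau|}$, to be chosen in Lemma 7. If $j$ is member number $b$ of $\tau$, its *menu* $B(\tau,j)$ consists of the items $(\gamma,u,z)$ with
$$z+\xi_{\tau,u}\equiv b\pmod{|\tau|}.$$
For a narrow team, we also require $\gamma$ to be the genre of the team.

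Every menu has exactly $\Delta$ items. The menus of a narrow team partition its genre. The menus of a wide team partition all items, and each has $\Delta/q$ items of every genre.

*Markets.* We build two markets. Each admits certain teams, and an active type $j$ may receive any subset of a menu $B(\tau,j)$ for an admitted team $\tau\ni j$.

- **Market A** admits the narrow teams and the wide teams of color 1. The only keyword of an item or an active type is its genre. So the Jaccard distance is 0 within a genre and 1 across genres. The objectives, rescaled without affecting any ratio, are
$$v^1=\frac{\mathbf d}{(1-1/q)\Delta^2/2},\qquad v^2=\frac{\mathbf w}{\Delta}.$$
- **Market B** admits all wide teams. Its objectives are
$$v^\ell_j(S)=\max\big\{(|S\cap B|/\Delta)^{k_\ell}:\ B\text{ is a menu of }j\text{ of color }\ell\big\}.$$

In Market B, objective $\ell$ has degree $k_\ell$. To see this, take a maximizing menu $B$. Let $a_Q$ be $\Delta^{-k_\ell}$ times the number of $k_\ell$-tuples from $S\cap B$ whose set of entries is $Q$. Then (1) holds. ∎

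**Lemma 7.** *The shifts can be chosen so that both of the following hold.*

*(i) For every collection $\mathcal B$ of $a\le N$ menus from distinct teams,*
$$\sum_{i\in I}\min\big\{c,\ |\{B\in\mathcal B:i\in B\}|\big\}\ \le\ N\Delta\,\big(F_c(a/N)+3/q\big).$$

*(ii) Two menus from distinct wide teams share at most $2\Delta/q$ items.*

*Proof.* Choose all shifts independently and uniformly, and fix $\mathcal B$. Let $Y_u$ be the contribution of the items with second coordinate $u$ to the left side of (i), divided by $cq^3$. The variables $Y_u$ are independent and lie in $[0,1]$. The left side of (i) equals $N\Delta\cdot\frac1n\sum_uY_u$.

An item of genre $\gamma$ lies in each wide menu with probability $1/q^2$. It lies in each narrow menu of its genre with probability $1/q$. These events are independent because the teams are distinct. Let $\lambda_\gamma$ be the expected number of menus of $\mathcal B$ that contain the item. Then
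$$\frac1q\sum_\gamma\lambda_\gamma=\frac a{q^2}=\frac{ca}N .$$

A Bernoulli variable of mean $p\le1/q$ is stochastically dominated by a Poisson variable of mean $-\ln(1-p)\le(1+2/q)p$. By (3), and since $F_c$ is concave and 1-Lipschitz,
$$\mathbb EY_u\le\frac1q\sum_\gamma F_c\Big(\frac{(1+2/q)\lambda_\gamma}{c}\Big)\le F_c\Big(\frac{(1+2/q)a}{N}\Big)\le F_c(a/N)+\frac2q .$$
By Hoeffding's inequality, (i) fails for $\mathcal B$ with probability at most $e^{-2n/q^2}\le(K+1)^{-2N}$.

Now fix two menus from distinct wide teams. Independently for each $u$, they share $q$ items with second coordinate $u$ with probability $1/q^2$, and none otherwise. Since $1/q^2+1/q\le2/q$, the same bound applies to the failure of (ii) for this pair.

There are at most $2(K+1)^N$ collections and pairs. The total failure probability is therefore less than one. ∎

Fix shifts as in Lemma 7.

**Lemma 8.** *In both markets, $\mathrm{OPT}_\ell\ge N(1-q^{-1/2})$ for every objective $\ell$.*

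*Proof.* The clairvoyant discards every active arrival whose type has appeared before. The expected number discarded is at most $N^2/(2qM)\le1$.

For any objective other than relevance in Market A, it keeps up to $N$ of the remaining active arrivals. It splits them into $c$ groups of size at most $q^2$, and extends each group to a wide team of the appropriate color. Each kept arrival receives its full menu in that team, which is worth 1. Every item is used at most once per group, so the capacities are respected. By (4), the expected value is at least $N-\frac12\sqrt N-1$.

For relevance, it does the same within each genre, with up to $cq$ arrivals and $c$ narrow teams. The number of arrivals of a genre is binomial with mean $cq$. By (4), the expected value is at least $N-\frac q2\sqrt{cq}-1$.

Both bounds are at least $N(1-q^{-1/2})$ for $q\ge2$. ∎

**Lemma 9.** *Let $\psi$ be convex, nondecreasing and $L$-Lipschitz on $[0,1]$, with $\psi(0)=0$. Let $R$ be a set of at most $N$ rounds, and let $\sigma_t\in[0,1]$ for $t\in R$. Suppose that*
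$$\sum_{t\in A}\sigma_t\le N\big(F_c(|A|/N)+\eta\big)\qquad\text{for every }A\subseteq R .$$
*Then $\sum_{t\in R}\psi(\sigma_t)\le N\big(\int_0^1\psi(f_c(s))\,ds+L\eta\big)$.*

*Proof.* For $y\in[0,1]$, apply the hypothesis to $A=\{t:\sigma_t>y\}$. This gives
$$\sum_{t\in R}(\sigma_t-y)^+\le N\Big(\int_0^{|A|/N}(f_c(s)-y)\,ds+\eta\Big)\le N\Big(\int_0^1(f_c(s)-y)^+ds+\eta\Big).$$
We can write $\psi(\sigma)=\int(\sigma-y)^+\,\nu(dy)$ for a nonnegative measure $\nu$ on $[0,1]$ of mass at most $L$. Integrate the last display against $\nu$. ∎

*Proof of Theorem 2.* Use Market A for relevance and diversity, and Market B for general degrees. Let $T_0=N$. Fix a policy and a weight vector $\mu$, and put
$$\psi(\sigma)=\max_\ell\mu_\ell\sigma^{k_\ell}.$$
This function satisfies the assumptions of Lemma 9 with $L=k_1$.

*The value of one round.* Suppose an active type $j$ receives a slate $S$, and let $\sigma=|S|/\Delta$. By a fixed rule, designate an admitted team $\tau\ni j$ with $S\subseteq B(\tau,j)$. We claim that
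$$\sum_\ell\mu_\ell v^\ell_j(S)\le\psi(\sigma)+2/q. \tag{6}$$
There are three cases.

- In Market A with $\tau$ narrow, $v^1=0$ and $v^2=\sigma$.
- In Market A with $\tau$ wide, $v^2\le1/q$. If $S$ has $n_\gamma$ items of genre $\gamma$, then $\mathbf d(S)=\frac12\big(|S|^2-\sum_\gamma n_\gamma^2\big)\le\frac12(1-1/q)|S|^2$. Thus $v^1\le\sigma^2$.
- In Market B with $\tau$ of color $\ell$, $v^\ell=\sigma^{k_\ell}$. Every other objective is at most $2/q$, by Lemma 7(ii).

This proves (6). In every case, each objective is also at most 1.

*The policy rarely reuses a team.* Among the first $N$ active arrivals, call one *lucky* if its type belongs to a team designated in an earlier round. Call the others among them *ordinary*.

The type of an active arrival is uniform on $qM$ types and independent of the past. The earlier teams contain at most $Nq^2$ types. So each of these arrivals is lucky with probability at most $Nq^2/(qM)=1/N$, and at most one lucky arrival is expected. By (4), the expected number of active arrivals after the first $N$ is at most $\sqrt N/2$. Altogether, the arrivals that are not ordinary contribute at most $1+\sqrt N/2\le N/q$ to $\sum_\ell\mu_\ell\mathrm{ALG}_\ell$.

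*Ordinary rounds.* The team designated in an ordinary round contains the arriving type, and no earlier team does. So the teams of the ordinary rounds are distinct.

Take any set $A$ of ordinary rounds. An item is assigned in these rounds at most $c$ times, and only when it lies in the designated menu. Lemma 7(i) therefore gives, on every sample path,
$$\sum_{t\in A}\sigma_t\le N\big(F_c(|A|/N)+3/q\big).$$
Lemma 9 and (6) now yield
$$\sum_\ell\mu_\ell\mathrm{ALG}_\ell\le N\Big(\int_0^1\psi(f_c(s))\,ds+\frac{3k_1+3}{q}\Big). \tag{7}$$

Divide by the bound of Lemma 8, and note that the integral is at most 1. This gives (2) with error $O(k_1/\sqrt q)$. Taking $q$ to be a sufficiently large multiple of $\lceil k_1^2/\varepsilon^2\rceil$ completes the proof. ∎

### 4.1 The Exact Frontier

*Proof of Corollary 3.* Theorem 1 proves sufficiency against LP, and hence against OPT. It remains to prove necessity against OPT, which implies necessity against LP.

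Let $\rho\ne0$ be achievable. By Theorem 2, for every $\mu\ge0$,
$$\sum_\ell\mu_\ell\rho_\ell\le\int_0^1\max_\ell\mu_\ell f_c(s)^{k_\ell}\,ds. \tag{8}$$
For relevance and diversity, Market A gives (8) within that smaller class.

For the next step only, replace $f_c$ by the constant $f_c(1)$ on $(1,\infty)$. Given $\lambda\ge0$, set $\theta_0=0$ and define $\theta_1,\dots,\theta_m$ successively by
$$\int_{\theta_{\ell-1}}^{\theta_\ell}f_c^{k_\ell}=\lambda\rho_\ell .$$
Then $\theta_m$ is continuous in $\lambda$, vanishes at $\lambda=0$, and is unbounded. Choose $\lambda$ so that $\theta_m=1$. It suffices to show that $\lambda\ge1$.

Set $\mu_1=1$ and $\mu_{h+1}=\mu_hf_c(\theta_h)^{k_h-k_{h+1}}$ for $h<m$. Then
$$\frac{\mu_hf_c(s)^{k_h}}{\mu_{h+1}f_c(s)^{k_{h+1}}}=\Big(\frac{f_c(s)}{f_c(\theta_h)}\Big)^{k_h-k_{h+1}} .$$
This ratio is at least 1 for $s\le\theta_h$ and at most 1 for $s\ge\theta_h$. So index $\ell$ attains the maximum in (8) throughout phase $\ell$. The right side of (8) therefore equals $\lambda\sum_\ell\mu_\ell\rho_\ell$. All $\mu_\ell$ are positive, so $\lambda\ge1$. ∎

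Against the LP, the diversity end of the frontier does not need a choice of menus.

**Proposition 10.** *In size-constrained markets with capacities at least $c$ and no bound on $\Delta$, the best achievable diversity ratio against the LP is $\int_0^1f_c^2$.*

*Proof.* Theorem 1 attains this ratio. For the upper bound, keep the items of Market A. Replace the active types by one type for each pair $(\tau,j)$ in which $\tau$ is a wide team of color 1 and $j\in\tau$. This type has neighborhood $B(\tau,j)$ and size limit $\Delta$. Give these types equal rates summing to $N$.

Each item lies in a $1/q^2$ fraction of the neighborhoods. So giving every type its full neighborhood is feasible in the LP, and has rescaled diversity $N$.

Call an arrival lucky if its team has appeared before. There are at least $qM\ge N^2$ equally likely teams, so at most one lucky arrival is expected among the first $N$. The derivation of (7), with $\psi(\sigma)=\sigma^2$, bounds the rescaled diversity of every policy by $N\big(\int_0^1f_c^2+9/q\big)$. Let $q\to\infty$. ∎

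## 5 A Polynomial-Time Implementation

For large slates, the LP has exponentially many variables. We now avoid listing them in size-constrained markets. Real arithmetic and the sampling of a real random variable count as unit-cost operations.

Let $H$ be the symmetric matrix of item distances, with zero diagonal. The distances are of *negative type* if $y^\top Hy\le0$ whenever $\sum_iy_i=0$. Jaccard and Euclidean distances have this property [3].

*Proof of Theorem 4.* By the remark after the proof of Theorem 1, it suffices to sample from feasible, nearly optimal LP solutions.

*Relevance.* Maximize $\sum_{i,j}(1-\delta(i,j))z_{ij}$ over variables $z_{ij}$ with $i\in N_j$, subject to
$$0\le z_{ij}\le r_j,\qquad\sum_iz_{ij}\le\Delta_jr_j,\qquad\sum_jz_{ij}\le c_i .$$
The item marginals of any LP solution are feasible here and have the same value.

Conversely, for type $j$, place intervals of lengths $z_{ij}/r_j$ end to end. Select the items whose intervals meet a uniformly shifted copy of $\mathbb Z$. This draws at most $\Delta_j$ items with the prescribed marginals, so it samples an optimal LP solution.

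*Diversity.* Fix $\eta\in(0,1)$, and let $h_0=\lceil4/\eta^3\rceil$. Keep the variables $x_{j,S}$ with $|S|\le h_0$. For each type $j$ and each size $h$ with $h_0<h\le\min\{\Delta_j,|N_j|\}$, replace the slates of size $h$ by a scalar $\lambda\ge0$ and a vector $z$ supported on $N_j$. We require
$$0\le z_i\le\lambda,\qquad\sum_iz_i=h\lambda .$$
This block contributes $\lambda$ to the constraint (5) of type $j$, and $z_i$ to the constraint of item $i$. It contributes $z^\top Hz/(2\lambda)$ to the objective, read as 0 when $\lambda=0$.

By negative type, $p\mapsto p^\top Hp$ is concave on the hyperplane $\sum_ip_i=h$. The objective of a block is the perspective of this function, up to the factor $1/2$. It is therefore concave, and it is Lipschitz on the feasible region. We thus have a concave maximization problem of polynomial size, which the ellipsoid method solves within a factor $1-\eta$.

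Its optimum is at least the LP value. Indeed, given an LP solution, set $\lambda=\sum_{|S|=h}x_{j,S}$ and $z=\sum_{|S|=h}x_{j,S}\mathbf 1_S$. Jensen's inequality gives
$$\sum_{|S|=h}x_{j,S}\,\mathbf d(S)\le\frac{z^\top Hz}{2\lambda}.$$

To sample for type $j$, choose a small slate $S$ with probability $x_{j,S}/r_j$, or a block with probability $\lambda/r_j$. In a block, put $p=z/\lambda$ and include each item $i$ independently with probability $(1-\eta)p_i$. Return the empty slate if more than $h$ items are included. Every item has marginal at most $p_i$, so the resulting LP solution is feasible.

Condition on two given items being included. The number of other included items has mean at most $(1-\eta)h$ and variance at most $h$. The slate is discarded only if this number exceeds its mean by at least $\eta h-1\ge\eta h/2$. By Chebyshev's inequality, this has probability at most $4/(\eta^2h)\le\eta$.

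Each pair $\{i,i'\}$ is therefore returned with probability at least $(1-\eta)^3p_ip_{i'}$. The sampled solution has at least $(1-\eta)^4$ times the LP value. Take $\eta=\min\{\varepsilon,1\}/4$. ∎

## 6 Conclusion and Future Directions

When slates may be shortened, the worst-case trade-off between objectives is determined by their degrees and the minimum capacity. An optimal policy serves the objectives in decreasing order of degree. For relevance and diversity it switches once, and it needs neither attenuation nor simulation.

Two questions remain. In size-constrained markets, slots left empty by one LP solution can be filled from the other, so the interior of the frontier may be better than our curve. For a fixed small $\Delta$, it is open how much can be gained over the guarantee of Theorem 1.
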